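# Confound leakage as estimation inefficiency: an exact law and a leak-free alternative to least squares confounding adjustment in high-dimensional prediction tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressing out confounders is a standard preprocessing step in machine learning (ML). Experiments have shown that it can backfire: nonlinear learners may recover the confounder from adjusted features that were pure noise before the adjustment. In this paper, we determine when this *confound leakage* occurs, how large it is, and when it can be prevented. With $n$ training examples and $p=O(n)$ independent features, the leakage of any equivariant adjustment is governed by its distance from the best estimate of the confounder effects. For least squares and a balanced binary confounder, the optimal accuracy on pure noise converges to $\Phi(\sqrt{\gamma(\sigma^2I-1)})$, where $p/n\to\gamma$, and $\sigma^2$ and $I$ are the variance and Fisher information of the noise. Thus least squares leaks for every non-Gaussian noise law. We extend this formula to a class of dependent features, and show that nearest centroid classifiers come arbitrarily close to it. We then construct an adjustment whose leakage vanishes against all learners for independent features with a common unknown noise law. Finally, for arbitrarily dependent features, we prove that an adjustment which preserves the features and never leaks exists if and only if $p=o(n)$.

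## 1 Introduction

Predictive models built from observational data can owe their accuracy to confounders such as age, sex or recording site. A widespread response is to regress each feature on the confounders and give the residuals to the learner. This operation is known as confound regression, or residualization, in neuroimaging [1]. Mean centering of batches in genomics is a special case, and linear concept erasure [2] is a close relative.

The operation has two documented failures. Snoek et al. [1] observed that fitting the regression on the pooled training and test sets can drive accuracy below chance, and recommended fitting it on the training set alone. Hamdan et al. [3] then found that, even so, nonlinear learners can turn null effects into nearly perfect predictions. They named this confound leakage, and traced it through experiments to non-normal and coarsely recorded features. Their findings raise three questions that, to our knowledge, have had no mathematical answer. For which feature distributions does leakage occur? How much can a learner gain from it? Can a different adjustment prevent it?

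Existing theory addresses neighbouring questions. The guarantees in [2] concern linear predictors. Johansson [4] shows that projection creates dependence between the rows of a dataset. Kaleem [5] gives sample size lower bounds for erasure and explains below-chance probe accuracy, for Gaussian classes and linear probes. Chaibub Neto [6,7] studies a "causality-aware" adjustment, which includes the outcome in the regression and subtracts only the confounder term, and compares it with residualization for linear learners in the large-sample limit. Nygaard et al. [8] show that adjustments of this second kind can exaggerate group differences. None of these works determines what an unrestricted learner can extract from the adjusted sample.

In this paper, we answer the three questions for additive confounding. The mechanism is simple. Adjustment replaces the confounder effect in each test feature by an estimation error. If the estimator is inefficient, part of that error can be computed from the training residuals, and a learner can look for it in the test features. The remaining part is asymptotically undetectable. This gives an exact formula for the leakage (Theorems 1 to 4) and a way to remove it (Theorem 5). Finally, we show that some assumption on the features is unavoidable unless $p=o(n)$ (Theorem 6).

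Several ingredients are classical. Conditioning an estimation error on the residuals is Pitman's construction [9]. Kagan, Linnik and Rao [10] proved that it leaves the sample mean unchanged only for Gaussian noise, and Port and Stone [11] related its variance to Fisher information. Fisher information also governs the detection of shifts of product measures [12] and of spikes in non-Gaussian random matrices [13]. Our remedy uses one-step adaptive estimation [14,15] and score matching [16].

## 2 Background

### 2.1 Notation and Fisher information

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\mathrm{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function. Limits are taken as $n\to\infty$.

Let $W$ have law $F$, with mean zero, variance $\sigma^2>0$ and a finite fourth moment. Its Fisher information is
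$$I=\sup_\psi\,(E\psi'(W))^2/E\psi(W)^2,$$
where $\psi$ ranges over $C_c^\infty(\mathbb R)$. It is finite exactly when $F$ has an absolutely continuous density $f$ whose score $s=-f'/f$ is square integrable [17, Theorem 4.2]. In that case
$$Es(W)=0,\qquad Es(W)^2=I,\qquad E[Ws(W)]=1,\qquad E[\psi(W)s(W)]=E\psi'(W).$$
By the Cauchy–Schwarz inequality, $\sigma^2I\ge1$, with equality only if $F$ is Gaussian.

### 2.2 The confounded prediction task

Subjects $1,\dots,n$ form the training set, and subject $0$ is a test subject. Subject $i$ has confounders $A_i\in\mathbb R^k$, an outcome $Y_i\in\mathbb R$, and features
$$X_{ij}=\mu_j+b_j^TA_i+g_jY_i+W_{ij},\qquad j=1,\dots,p. \tag{1}$$
The parameters $\mu_j$ and $b_j$ are arbitrary, and $k$ is fixed. Unless stated otherwise, the $W_{ij}$ are independent with law $F$. The signal coefficients $g_j$ are independent $N(0,\tau^2/n)$ variables, independent of the noise. This scaling keeps the total signal bounded when $p=O(n)$. When $\tau=0$, the features depend on the outcome only through the confounders.

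The training values $(A_i,Y_i)$ are nonrandom, uniformly bounded and centered, with $n^{-1}\sum_iA_iA_i^T=\mathrm{Id}$ and $n^{-1}\sum_iY_i^2=1$. Sums over $i$ run over the training set. We put
$$\rho=n^{-1}\sum_iA_iY_i,\qquad \nu^2=1-|\rho|^2,\qquad Y_i^\perp=Y_i-\rho^TA_i .$$
We assume that $\rho$ converges, and use $\rho$ and $\nu$ for the limits as well.

The *null binary task* is the special case where $\tau=0$ and $Y_i=A_i\in\{-1,1\}$, with equal group sizes. Here the outcome is itself the confounder, so a successful adjustment should leave every classifier with accuracy $1/2$.

### 2.3 Adjustment by regression

An adjustment computes estimates $\hat b_j$ and feature means $\bar X_j$ on the training set, and returns
$$\tilde X_{ij}=X_{ij}-\bar X_j-\hat b_j^TA_i,\qquad i=0,\dots,n.$$
Residualization uses $\hat b_j^r=n^{-1}\sum_iA_iX_{ij}$. We write $R$ for its $n\times p$ matrix of training residuals. When $\nu>0$, the causality-aware adjustment [6,7] uses the coefficient of $A$ in the joint regression on $A$ and $Y$, namely
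$$\hat b_j^c=\hat b_j^r-\rho\,\hat g_j,\qquad \hat g_j=(n\nu^2)^{-1}\sum_iY_i^\perp R_{ij}.$$

We call an adjustment *equivariant* if adding $\mu_j'+b_j'^TA_i$ to the features adds $b_j'$ to $\hat b_j$. Equivalently, $\hat b_j=\hat b_j^r+h_j(R)$ for measurable functions $h_j$. These may be nonlinear and may pool information across features. Our benchmark is the Pitman-type estimate
$$b_j^*=\hat b_j^r-E[\hat b_j^r-b_j\mid R].$$
It is equivariant, but computing it requires $F$ and $\tau$.

### 2.4 A note on what counts as leakage

Let $P_{a,y}$ be the joint law of the adjusted training and test features when $(A_0,Y_0)=(a,y)$. Fix $y$ and two confounder values $a\ne a'$, and put $u=a-a'$. We define the *leakage* as
$$L_n=\mathrm{TV}(P_{a,y},P_{a',y}).$$
This is the largest difference in expected prediction that any $[0,1]$-valued learner can produce between two test subjects with the same outcome and confounders $a$ and $a'$. The learner may know the training outcomes, the training confounders and the noise law. It receives no additional adjusted sample. In the null binary task, the best achievable accuracy is $(1+L_n)/2$.

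## 3 Results

We start with a result that covers all equivariant adjustments.

**Theorem 1.** *Let $I<\infty$ and $p=O(n)$. For an equivariant adjustment, put $\Delta_j=u^T(\hat b_j-b_j^*)$.*

*(a) $L_n\to0$ if and only if $\sum_j\Delta_j^2\to0$ in probability.*

*(b) If $\max_j|\Delta_j|\to0$ and $I\sum_j\Delta_j^2\to\delta^2$ in probability, for a constant $\delta\ge0$, then $L_n\to2\Phi(\delta/2)-1$.*

*(c) We have $E\Delta_j^2=E\{u^T(\hat b_j-b_j)\}^2-E\{u^T(b_j^*-b_j)\}^2$, and*
$$n\,\mathrm{Cov}(b_j^*)\to V_*=\frac{\mathrm{Id}}{I}+\frac{\tau^2\rho\rho^T}{1+\tau^2\nu^2I}.$$

Thus the squared signal-to-noise ratio of the leak is $I$ times the total excess estimation error. For the two least squares adjustments, it can be computed in closed form. When $I<\infty$, let $w=\tau^2\nu^2I/(1+\tau^2\nu^2I)$.

**Theorem 2.** *Let $p/n\to\gamma\in(0,\infty)$. If $I<\infty$, then $L_n\to2\Phi(\delta/2)-1$, where*
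$$\delta^2=\gamma\left[(\sigma^2I-1)|u|^2+\tau^2Iw\,(\rho^Tu)^2\right] \tag{2}$$
*for residualization, and, when $\nu>0$,*
$$\delta^2=\gamma\left[(\sigma^2I-1)|u|^2+(\sigma^2I-w)\,(\rho^Tu)^2/\nu^2\right] \tag{3}$$
*for the causality-aware adjustment. If $I=\infty$, then $L_n\to1$ for both.*

Both theorems are proved in Supplementary Section 1. In the null binary task, equation (2) says that the best accuracy after residualization converges to
$$\Phi\left(\sqrt{\gamma(\sigma^2I-1)}\right). \tag{4}$$
This exceeds $1/2$ for every non-Gaussian $F$. It holds even if all $b_j=0$, in which case the unadjusted features were useless. When $I=\infty$, the accuracy tends to one for every $\gamma>0$, and hence also along some sequence $p=o(n)$.

The second terms in (2) and (3) persist under Gaussian noise. In (2), the term arises because residualization estimates $b_j+\rho g_j$ rather than $b_j$, as computed in [7]. In (3), it arises from the extra variance of the joint regression. Subtracting the two formulas shows that, when $\rho^Tu\ne0$, the causality-aware adjustment leaks less exactly when $\tau^2\nu^2>\sigma^2$.

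Least squares commutes with invertible linear maps of the features, so Theorem 2 also holds after any such mixing. The next result allows dependence that linear mixing cannot produce.

**Theorem 3.** *Consider the null binary task with $p=O(n)$. Let the noise rows be independent, with mean zero and density $e^{-\Lambda}$ on $\mathbb R^p$. Suppose that $\Lambda\in C^3$ and that its Hessian $H$ satisfies, for a constant $K$,*
$$K^{-1}\mathrm{Id}\preceq H(x)\preceq K\,\mathrm{Id},\qquad \|H(x)-H(x')\|_{\rm op}\le K|x-x'|_\infty .$$
*Let $\Sigma$ and $\mathcal I$ be the covariance and Fisher information matrices of a row. If $\{\mathrm{tr}(\Sigma\mathcal I)-p\}/n\to\kappa$, then the best accuracy after residualization converges to $\Phi(\sqrt\kappa)$.*

The Lipschitz condition holds, for instance, for Markov random fields of bounded degree whose potentials have bounded third derivatives. The proof is in Supplementary Section 2.

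## 4 Illustrations with a simple classifier

The following table evaluates the limit (4) for several centered noise laws.

| Noise | $\sigma^2I$ | $\gamma=0.1$ | $\gamma=1$ | $\gamma=10$ |
|---|---|---|---|---|
| Gaussian | $1$ | 0.50 | 0.50 | 0.50 |
| Logistic | $\pi^2/9$ | 0.54 | 0.62 | 0.84 |
| Laplace | $2$ | 0.62 | 0.84 | >0.99 |
| Gamma, shape 3 | $3$ | 0.67 | 0.92 | >0.99 |
| Uniform, exponential, any discrete law | $\infty$ | 1 | 1 | 1 |

These accuracies do not require an elaborate learner. Consider the classifier that applies a function $\psi$ to every adjusted feature and assigns the test subject to the nearer class centroid. Let $\psi\in C^2$ have bounded first and second derivatives, and put
$$d=E\psi'(W),\qquad c=\mathrm{Cov}(\psi(W),W),\qquad v=\mathrm{Var}\,\psi(W).$$
We treat two protocols together. In the first ($\chi=0$), residualization is fitted on the $N=n$ training subjects. In the second ($\chi=1$), it is fitted on a balanced set of $N>n$ subjects that contains the training set and the test subject.

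**Theorem 4.** *In the null binary task with independent features, let $p/n\to\gamma\in(0,\infty)$ and $n/N\to\alpha\in(0,1]$. The accuracy of the classifier converges to*
$$\Phi\left(\frac{\sqrt\gamma\,\alpha\,d\,\{d\sigma^2-(1+\chi)c\}}{\sqrt{v\,\{v+\alpha(d^2\sigma^2-2dc)\}}}\right),$$
*provided that the denominator is positive.*

The proof is in Supplementary Section 3. With $\chi=0$, the numerator is proportional to the failure of Stein's identity $c=d\sigma^2$. For non-Gaussian noise with $I<\infty$, letting $\psi\to s$ in $L^2(F)$ gives $(d,c,v)\to(I,1,I)$, so the accuracy approaches the optimum (4). With $\chi=1$, $\alpha<1$ and linear $\psi$, the accuracy is $\Phi(-\alpha\sqrt{\gamma/(1-\alpha)})<1/2$. One formula therefore produces both the above-chance behaviour reported in [3] and the below-chance behaviour reported in [1,5].

## 5 A leak-free adjustment

By Theorem 1, an equivariant adjustment avoids leakage exactly when it reproduces $b_j^*$ closely enough. This can be done without knowing $F$ or $\tau$.

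Put $\|\psi\|_*=|\psi(0)|+\sup|\psi'|+\sup|\psi''|$. Fix a sequence $\psi_1,\psi_2,\dots$ that is dense in $C_c^\infty(\mathbb R)$ in the uniform norm. Let $\Psi_n$ be its longest initial segment with $\sum_l(1+\|\psi_l\|_*)^2\le n^{1/4}$. The adjustment has three steps.

1. Using the first feature as a pilot, let $\hat\psi$ maximize
$$Q(\psi)=n^{-1}\sum_i\{2\psi'(R_{i1})-\psi(R_{i1})^2\}$$
over $\Psi_n$, and put $\hat I=Q(\hat\psi)$. If $\Psi_n$ is empty or $\hat I\le0$, use residualization.

2. Let $\hat\sigma^2$ be the average of the $R_{ij}^2$, and put $\hat\tau^2=\max\{0,\ (n/p)\sum_j\hat g_j^2-\hat\sigma^2/\nu^2\}$.

3. Put $\hat b_1=\hat b_1^r$ and, for $j\ge2$,
$$\hat b_j=\hat b_j^r+\frac1{n\hat I}\sum_iA_i\hat\psi(R_{ij})-\frac{\hat\tau^2\rho}{n(1+\hat\tau^2\nu^2\hat I)}\sum_iY_i^\perp\hat\psi(R_{ij}). \tag{5}$$

If the limit of $\nu$ is zero, we omit step 2 and the last term of (5).

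**Theorem 5.** *Let $p/n\to\gamma\in(0,\infty)$. For every $F$ with $I<\infty$ and every $\tau\ge0$, this adjustment has $L_n\to0$ for all $a,a',y$. The same holds when $I=\infty$ if independent $N(0,\eta^2)$ noise is first added to all training and test features, for any fixed $\eta>0$.*

The proof is in Supplementary Section 4. If we substitute the Gaussian score and the true parameters in (5), we obtain $(1-w)\hat b_j^r+w\hat b_j^c$. This blend of the two least squares adjustments is the usual generalized least squares estimate in a mixed model.

The change of estimator loses no information about the outcome among subjects with the same confounders. Indeed, for fixed $a$, any two equivariant adjustments give data that determine each other, so they have the same value of $\mathrm{TV}(P_{a,y},P_{a,y'})$.

## 6 On the impossibility of distribution-free adjustment

Theorem 5 uses the independence of the features. We now show that no method can dispense with such assumptions, unless the sample is much larger than the dimension.

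Consider the null binary task with independent noise rows $W_i$ drawn from an unknown law in $\mathcal F_p$, the class of laws on $\mathbb R^p$ with mean zero and covariance at most $2\,\mathrm{Id}$. A *general adjustment* is any randomized map from $(X_i,A_i)_{i=0}^n$ to $(\tilde X_i)_{i=0}^n$. It need not be linear or equivariant. To exclude maps that discard the data, we call a sequence of adjustments *faithful* if
$$P\Big(\max_{0\le i\le n}|\tilde X_i-W_i|^2\le p/5\Big)\to1$$
uniformly over $\mathcal F_p$, $\mu$, $b$ and $A_0$. Let $\bar L_n$ be the supremum of the leakage over $\mathcal F_p$, $\mu$ and $b$.

**Theorem 6.** *If $p/n\to0$, there is a faithful adjustment with $\bar L_n\to0$. If $p/n\to\gamma\in(0,\infty]$, every faithful adjustment has*
$$\liminf\bar L_n\ge2\Phi\big(\sqrt{2\gamma/5}\big)-1>0 .$$
*The lower bound already holds over Gaussian mixtures whose Fisher information matrix is at most $2\,\mathrm{Id}$.*

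The proof is in Supplementary Section 5. Its learner knows the noise law, while the adjustment does not. This situation can arise when the learner has been pretrained on a large external dataset.

## 7 Final remarks

Fitting the confounder regression on the training set alone does not prevent leakage. For independent null features with $p$ proportional to $n$, residualization is safe exactly when the noise is Gaussian. Otherwise, its inefficiency is available to the learner as signal, and an efficient estimate removes that signal.

Our formulas are asymptotic, and they assume additive confounding and a weak Gaussian signal spread over the features. The remedy is proved for independent features with a common noise law. Theorem 6 rules out a remedy for all dependent features, but we do not know whether one exists for the intermediate class of Theorem 3 when $\Lambda$ is unknown.

# SUPPLEMENT

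## 1 Proofs of Theorems 1 and 2

We use three standard facts [18,19]. Write $d_H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$.

1. We have $d_H^2/2\le\mathrm{TV}\le d_H$. Over product measures, $1-d_H^2/2$ is multiplicative, so $d_H^2$ is subadditive.
2. If $I<\infty$, then $q=\sqrt f$ has the square integrable weak derivative $q'=-sq/2$.
3. Suppose that $I<\infty$ and that nonrandom vectors $h$ satisfy $|h|_\infty\to0$ and $I|h|^2\to\delta^2$. Then $\sum_j\log\{f(W_j+h_j)/f(W_j)\}$ converges in law to $N(-\delta^2/2,\delta^2)$.

If $\ell$ is a log likelihood ratio, the total variation distance equals $E(1-e^\ell)_+$. The convergence in fact 3 therefore implies $\mathrm{TV}\to2\Phi(\delta/2)-1$.

Constants denoted by $C$ depend only on $F$, $\tau$, $k$ and the bound on the design.

### 1.1 What the residuals reveal

Consider one feature and drop the index $j$. Put $G=\sqrt n\,g$. For $h\in L^2(F)$, define
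$$Z_A(h)=n^{-1/2}\sum_iA_i\{h(W_i)-Eh(W)\}.$$
Define $Z_\perp(h)$ and $Z_1(h)$ in the same way, with weights $Y_i^\perp$ and $1$. We omit the argument when $h$ is the identity. Sums of different types are uncorrelated, because their weights are orthogonal. The variables $G,Z_1,Z_A,Z_\perp$ have bounded fourth moments. From (1),
$$R_i=W_i+D_i,\qquad D_i=n^{-1/2}(Y_i^\perp G-Z_1-A_i^TZ_A),$$
$$\sqrt n(\hat b^r-b)=Z_A+\rho G,\qquad \sqrt n(\hat b^c-b)=Z_A-\rho Z_\perp/\nu^2. \tag{S1}$$
The following statistics are functions of the residuals:
$$T_A(\psi)=n^{-1/2}\sum_iA_i\psi(R_i),\qquad T_\perp(\psi)=n^{-1/2}\sum_iY_i^\perp\psi(R_i).$$

**Lemma 1.** *If $\|\psi\|_*<\infty$ and $d=E\psi'(W)$, then $\|T_A(\psi)\|_4\le C\|\psi\|_*$, and*
$$T_A(\psi)=Z_A(\psi)-dZ_A+r_A,\qquad T_\perp(\psi)=Z_\perp(\psi)+d\nu^2G+r_\perp,$$
*where $\|r_A\|_2+\|r_\perp\|_2\le C\|\psi\|_*/\sqrt n$.*

*Proof.* We have $\|D_i\|_4\le C/\sqrt n$. The first claim follows from $|\psi(R_i)-\psi(W_i)|\le\|\psi\|_*|D_i|$ and $\|Z_A(\psi)\|_4\le C\|\psi\|_*$. Next, expand
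$$\psi(R_i)=\psi(W_i)+dD_i+\{\psi'(W_i)-d\}D_i+O(\|\psi\|_*D_i^2).$$
The weights are centered and orthogonal, so the first two terms give the stated leading terms. The third gives finitely many products of a coordinate of $(G,Z_1,Z_A)$ with an average of $n$ independent centered variables bounded by $C\|\psi\|_*$. Hölder's inequality bounds their $L^2$ norms by $C\|\psi\|_*/\sqrt n$. The last term contributes at most $C\sqrt n\,\|\psi\|_*\max_i\|D_i\|_4^2$, which has the same order. ∎

Now let $I<\infty$, and define
$$T_A^\circ=Z_A(s)-IZ_A,\qquad T_\perp^\circ=Z_\perp(s)+I\nu^2G.$$
For $\psi\in C_c^\infty$, we have $|d-I|\le\sqrt I\,\|\psi-s\|_{L^2(F)}$. Lemma 1 therefore gives
$$\|T_A(\psi)-T_A^\circ\|_2+\|T_\perp(\psi)-T_\perp^\circ\|_2\le C\left(\|\psi-s\|_{L^2(F)}+\|\psi\|_*/\sqrt n\right). \tag{S2}$$

**Lemma 2.** *If $I<\infty$, then, up to errors tending to zero in $L^2$,*
$$\sqrt n(b^*-\hat b^r)=\frac{T_A^\circ}{I}-\frac{\tau^2\rho\,T_\perp^\circ}{1+\tau^2\nu^2I},\qquad \sqrt n(b^*-b)=\frac{Z_A(s)}I+\frac{\rho\{G-\tau^2Z_\perp(s)\}}{1+\tau^2\nu^2I}.$$

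*Proof.* The residuals are unchanged by the translation $W_i\mapsto W_i+t^TA_i$. They are also unchanged by $(G,W_i)\mapsto(G+t,\,W_i-tY_i^\perp/\sqrt n)$. For bounded measurable $\varphi$, differentiate $E\varphi(R)$ along these translations. This is justified because the joint density has integrable weak derivatives. We obtain
$$E[Z_A(s)\mid R]=0,\qquad E[G-\tau^2Z_\perp(s)\mid R]=0,$$
where the second identity is trivial if $\tau=0$.

Since $C_c^\infty$ is dense in $L^2(F)$, (S2) shows that $T_A^\circ$ and $T_\perp^\circ$ differ from their conditional expectations given $R$ by $o(1)$ in $L^2$. Now take conditional expectations in the identities
$$Z_A=\frac{Z_A(s)-T_A^\circ}{I},\qquad G=\frac{\{G-\tau^2Z_\perp(s)\}+\tau^2T_\perp^\circ}{1+\tau^2\nu^2I}.$$
Because $\sqrt n(\hat b^r-b^*)=E[Z_A+\rho G\mid R]$, this gives the first formula. Adding (S1) gives the second. ∎

### 1.2 What the residuals do not reveal

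The next lemma shows that a small centered random shift has no first-order effect.

**Lemma 3.** *Let $I<\infty$. For every $\epsilon>0$ there is $C_\epsilon$ such that, for every centered random variable $t$ independent of $W$, the laws of $W+t$ and $W$ satisfy $d_H^2\le\epsilon Et^2+C_\epsilon Et^4$.*

*Proof.* Write $q(x-t)=q(x)-tq'(x)+r_t(x)$. By fact 2, $\int r_t^2=o(t^2)$ as $t\to0$, and $\int r_t^2\le It^2$ for all $t$. Hence $\int r_t^2\le\epsilon t^2+C_\epsilon t^4$.

Put $\omega=Et^2$. Since $Et=0$, we have $E(q-tq')^2=q^2+\omega q'^2$. For each $x$, the triangle inequality in $L^2$ of the law of $t$ gives
$$\left|\sqrt{Ef(x-t)}-\sqrt{q(x)^2+\omega q'(x)^2}\right|\le\sqrt{Er_t(x)^2}.$$
Moreover,
$$0\le\sqrt{q^2+\omega q'^2}-q\le q\,\min\{\sqrt\omega\,|s|/2,\ \omega s^2/8\}.$$
For any $M$, the square of the last expression has integral at most $\omega E[s^2\mathbf 1\{|s|>M\}]+M^4\omega^2$. Choose $M$ large, use $\omega^2\le Et^4$, and combine the two bounds. Rescaling $\epsilon$ finishes the proof. ∎

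### 1.3 Proof of Theorem 1

The adjusted training matrix is a function of $R$, and residualizing it returns $R$. Thus $L_n$ is the expected total variation distance between the two conditional laws of the test row given $R$.

Let $m_j=E[yg_j-\bar W_j\mid R]$, where $\bar W_j$ is the training mean of the noise. Under $P_{a,y}$,
$$\tilde X_{0j}=W_{0j}+m_j-a^T(\hat b_j-b_j^*)+t_j,\qquad t_j=yg_j-\bar W_j-m_j-a^T(b_j^*-b_j).$$
Given $R$, the two middle terms are constants, and $m_j$ does not depend on $a$. The variables $W_{0j}$ and $t_j$, for $j=1,\dots,p$, are conditionally independent. Each $t_j$ is conditionally centered, and $Et_j^4=O(n^{-2})$.

By Lemma 3 and fact 1, deleting all the $t_j$ changes the conditional law by an expected squared Hellinger distance of at most $\epsilon\,O(p/n)+C_\epsilon O(p/n^2)$. Since $\epsilon$ is arbitrary, this tends to zero. The same holds for $a'$. Writing $F^p_\Delta$ for the product law $F^p$ shifted by $\Delta=(\Delta_j)$, we conclude that
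$$L_n=E\,\mathrm{TV}(F^p,F^p_\Delta)+o(1). \tag{S3}$$

For (a), the function $t\mapsto d_H^2(f,f(\cdot-t))$ is continuous and positive away from zero. It is asymptotic to $It^2/4$ at zero and tends to $2$ at infinity. It is therefore comparable to $\min(t^2,1)$. By fact 1, the random distance in (S3) tends to zero in probability exactly when $\sum_j\Delta_j^2$ does.

For (b), pass to subsequences along which the assumptions hold almost surely. Then apply fact 3 and bounded convergence in (S3).

For (c), $\Delta_j$ is a function of $R$, while $E[b_j^*-b_j\mid R]=0$. This orthogonality gives the first identity. In the second formula of Lemma 2, the two terms are uncorrelated, and $\mathrm{Var}\{G-\tau^2Z_\perp(s)\}=\tau^2(1+\tau^2\nu^2I)$. This gives $V_*$. ∎

### 1.4 Proof of Theorem 2

*The case $I<\infty$.* By (S1), the mean squared error matrices of the two estimators, multiplied by $n$, are
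$$V_r=\sigma^2\mathrm{Id}+\tau^2\rho\rho^T,\qquad V_c=\sigma^2(\mathrm{Id}+\rho\rho^T/\nu^2).$$
In both cases the $\Delta_j$ are independent and identically distributed, with $E\Delta_j^4=O(n^{-2})$. Hence $\max_j|\Delta_j|\to0$ in probability and $\mathrm{Var}(\sum_j\Delta_j^2)\to0$. Theorem 1 applies with $\delta^2=\gamma I\,u^T(V-V_*)u$. Taking $V=V_r$ and $V=V_c$ gives (2) and (3).

*The case $I=\infty$.* We can choose $\psi\in C_c^\infty$ with $E\psi'(W)=1$ and $v=\mathrm{Var}\,\psi(W)$ arbitrarily small. Then $c=\mathrm{Cov}(\psi(W),W)$ satisfies $|c|\le\sigma\sqrt v$. For each feature, consider the observable statistic
$$\xi=u^TT_A(\psi)\,\{\psi(\tilde X_0)-E\psi(W)\}.$$
Under $P_{a,y}$, we have $\tilde X_0=W_0+yg-\bar W-a^T(\hat b-b)$. The shift added to $W_0$ has $L^4$ norm $O(n^{-1/2})$, and $W_0$ is independent of this shift and of $T_A(\psi)$. Taylor expansion, Lemma 1 and (S1) give, for either adjustment,
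$$\sqrt n(E_a\xi-E_{a'}\xi)=-E\big[u^TT_A(\psi)\;u^T\sqrt n(\hat b-b)\big]+o(1)\to(\sigma^2-c)|u|^2 .$$
Under both laws, $E\xi^2\to v|u|^2\,\mathrm{Var}\{\psi(W)-W\}$.

Threshold the sum of the $p$ independent copies of $\xi$ at the midpoint of its two means. By Chebyshev's inequality, each error probability has limit superior at most
$$\frac{4v(\sigma+\sqrt v)^2}{\gamma|u|^2(\sigma^2-c)^2}.$$
Letting $v\to0$ proves that $L_n\to1$. ∎

## 2 Proof of Theorem 3

Here $s=\nabla\Lambda$. Integration by parts gives $\mathcal I=E[s(W)s(W)^T]=EH(W)$ and $E[Ws(W)^T]=\mathrm{Id}$. The noise law and its products satisfy the Poincaré inequality and Gaussian concentration for Lipschitz functions, with constants depending only on $K$ [20].

For $a=\pm1$, let $\bar W_a$, $\bar s_a$ and $\bar H_a$ be the averages of $W_i$, $s(W_i)$ and $H(W_i)$ over group $a$. Residualization gives $R_i=W_i-\bar W_{A_i}$ and $\tilde X_0=W_0-\bar W_a$. Put
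$$M_a=\bar W_a-\mathcal I^{-1}\bar s_a,\qquad \hat M_a=-\frac2n\,\mathcal I^{-1}\sum_{i:A_i=a}s(R_i).$$

*Step 1: the residuals reveal $M_a$.* Expanding $s(R_i)$ around $W_i$ gives
$$|\hat M_a-M_a|\le K\left(\|\bar H_a-\mathcal I\|_{\rm op}+K|\bar W_a|_\infty\right)|\bar W_a|.$$
The bracket has $L^4$ norm $O(\sqrt{\log(2p)/n})$, by the matrix Hoeffding inequality [21] and Gaussian concentration. The last factor has bounded $L^4$ norm. Hence $\|\hat M_a-M_a\|_2\to0$.

*Step 2: the rest of the error is undetectable.* Put $t=\bar W_a-\hat M_a$, so that $\|t-\mathcal I^{-1}\bar s_a\|_2\to0$. Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. Evaluate it at $(R,\,W_0-\hat M_a-\theta t)$ for $\theta\in[0,1]$, and let $\nabla\varphi$ be its gradient in the second argument. Write $z=\mathcal I^{-1}s(W_0)$. Integration by parts in $W_0$ gives
$$\frac{d}{d\theta}E\varphi=-E[\varphi\;t^Ts(W_0)]=-E[\varphi\;z^T\bar s_a]+o(1).$$
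The error is uniform in $\varphi$ and $\theta$, because $W_0$ is independent of the training set and $\mathcal I\preceq K\,\mathrm{Id}$.

Translating all rows of group $a$ by the same vector leaves $R$ fixed and translates $t$ by that vector. Integrating by parts along this translation, and then again in $W_0$, gives
$$E[\varphi\;z^T\bar s_a]=-\frac{2\theta}nE[z^T\nabla\varphi]=-\frac{2\theta}nE\big[\varphi\,\{z^Ts(W_0)-\mathrm{div}\,z\}\big].$$
Bochner's identity gives
$$E\{z^Ts(W_0)-\mathrm{div}\,z\}^2=E[z^TH(W_0)z]+E\,\mathrm{tr}\{(\mathcal I^{-1}H(W_0))^2\}=O(p).$$
The derivative is therefore $o(1)+O(\sqrt p/n)$. Integrating over $\theta$ and taking the supremum over $\varphi$, we find that $(R,\tilde X_0)$ and $(R,W_0-\hat M_a)$ are at total variation distance $o(1)$.

*Step 3: the size of the revealed shift.* Shifting the noise law by $h$ moves it by at most $\sqrt K|h|$ in total variation. By Steps 1 and 2, $L_n$ is therefore, up to $o(1)$, the expected distance between the noise law and its shift by $\Delta=M_1-M_{-1}$.

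The map $x\mapsto x-\mathcal I^{-1}s(x)$ is $(1+K^2)$-Lipschitz. Its value at $W$ is centered, with covariance $\Sigma-\mathcal I^{-1}$. It follows that $|\Delta|_\infty\to0$ in probability and that $E[\Delta^T\mathcal I\Delta]\to4\kappa$. Since $|\mathcal I^{1/2}\Delta|$ is an $O(n^{-1/2})$-Lipschitz function of the sample, $\Delta^T\mathcal I\Delta\to4\kappa$ in probability.

*Step 4: the limiting distance.* Let nonrandom vectors $h$ satisfy $|h|_\infty\to0$ and $h^T\mathcal Ih\to\delta^2$. The log likelihood ratio of the corresponding shift is
$$\Lambda(W)-\Lambda(W+h)=-h^Ts(W)-\tfrac12h^TH(W)h+O(|h|_\infty|h|^2).$$
By symmetry of third derivatives, the gradient of $x\mapsto h^TH(x)h$ has norm at most $K|h|_\infty|h|$. The Poincaré inequality gives $h^TH(W)h\to\delta^2$ in $L^2$.

The characteristic function $\phi$ of $h^Ts(W)$ then satisfies, by integration by parts,
$$\phi'(\lambda)=-\lambda E\big[h^TH(W)h\;e^{i\lambda h^Ts(W)}\big]=-\lambda\delta^2\phi(\lambda)+o(1),$$
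uniformly on bounded intervals. So the log likelihood ratio converges in law to $N(-\delta^2/2,\delta^2)$. Arguing along subsequences as in Theorem 1(b), with $\delta=2\sqrt\kappa$, we obtain $L_n\to2\Phi(\sqrt\kappa)-1$. ∎

## 3 Proof of Theorem 4

Fix $A_0=a$ and consider one feature. Let $e_1$ and $e_A$ be the averages of $W_i$ and $A_iW_i$ over the $N$ fitted subjects, so that $\tilde X_i=W_i-e_1-A_ie_A$. Put
$$U=n^{-1/2}\sum_iA_i\psi(\tilde X_i),\qquad U_1=n^{-1/2}\sum_i\{\psi(\tilde X_i)-E\psi(W)\}.$$
The classifier returns the sign of a sum of $p$ independent copies of
$$\xi=U\,\{\psi(\tilde X_0)-E\psi(W)-U_1/\sqrt n\}.$$
The proof of Lemma 1 shows that $U$ and $U_1$ have bounded fourth moments. It also shows that, up to $O(n^{-1/2})$ in $L^2$,
$$U=Z_A(\psi)-d\sqrt n\,e_A,\qquad U_1=Z_1(\psi)-d\sqrt n\,e_1 .$$
Expanding $\psi(\tilde X_0)$ around $W_0$ gives
$$\sqrt n\,E\xi=\sqrt n\,E[U\{\psi(W_0)-E\psi(W)\}]-E[U\psi'(W_0)\sqrt n(e_1+ae_A)]-E[UU_1]+o(1).$$

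The third term tends to zero because the groups are balanced. In the second term, the contribution of $W_0$ to $\sqrt n\,e_1$ and $\sqrt n\,e_A$ is negligible, so $\psi'(W_0)$ may be replaced by $d$. Including its sign, this term tends to $a\alpha d(d\sigma^2-c)$.

For the first term, let $U^0$ be the value of $U$ when $W_0$ is set to zero. It is independent of $W_0$. If $\chi=0$, then $U=U^0$. If $\chi=1$, restoring $W_0$ moves the $n/2$ adjusted training values in group $a$ by $-2W_0/N$ and leaves the others fixed. The mean value theorem and the law of large numbers give
$$\sqrt n(U-U^0)=-\chi\,a\alpha d\,W_0+o(1)\quad\text{in }L^2.$$
So the first term tends to $-\chi a\alpha dc$. Altogether,
$$\sqrt n\,E\xi\to a\alpha d\{d\sigma^2-(1+\chi)c\}.$$

Finally, $\|U-U^0\|_4=O(n^{-1/2})$, and Hölder's inequality shows that $\xi$ differs from $U^0\{\psi(W_0)-E\psi(W)\}$ by $O(n^{-1/2})$ in $L^2$. This product of independent variables has bounded fourth moment, and its variance tends to $v\{v+\alpha(d^2\sigma^2-2dc)\}$. By Lyapunov's theorem, $p^{-1/2}\sum_j(\xi_j-E\xi)$ is asymptotically normal with this variance. Adding the mean $\sqrt p\,E\xi$ gives the stated accuracy. ∎

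## 4 Proof of Theorem 5

For $\psi\in C_c^\infty$,
$$E\{2\psi'(W)-\psi(W)^2\}=I-\|\psi-s\|_{L^2(F)}^2 .$$
The criterion $Q(\psi)$ differs from this quantity by at most $C(1+\|\psi\|_*)^2/\sqrt n$ in $L^1$. To see this, replace $R_i$ by $W_i$ using $\|D_i\|_4\le C/\sqrt n$, and then bound the variance of the resulting average.

Summing over $\Psi_n$ shows that the largest such difference tends to zero in probability. The sets $\Psi_n$ increase to a dense subset of $L^2(F)$. Hence $\|\hat\psi-s\|_{L^2(F)}\to0$ and $\hat I\to I$ in probability.

Suppose that the limit of $\nu$ is positive. The variables $\sqrt n\,\hat g_j=G_j+Z_{\perp,j}/\nu^2$ are independent and centered, with variance $\tau^2+\sigma^2/\nu^2$ and bounded fourth moments. Also $\hat\sigma^2\to\sigma^2$ in probability. Therefore $\hat\tau^2\to\tau^2$ in probability.

The function $\hat\psi$ is independent of the features $j\ge2$, and $\|\hat\psi\|_*\le n^{1/8}$. Applying (S2) and Markov's inequality conditionally on the pilot feature gives
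$$n^{-1}\sum_{j\ge2}\left\{|T_{A,j}(\hat\psi)-T_{A,j}^\circ|^2+|T_{\perp,j}(\hat\psi)-T_{\perp,j}^\circ|^2\right\}\to0$$
in probability. Moreover, $n^{-1}\sum_j(|T_{A,j}^\circ|^2+|T_{\perp,j}^\circ|^2)$ has bounded expectation.

Comparing (5) with the first formula of Lemma 2 now gives $\sum_{j\ge2}|\hat b_j-b_j^*|^2\to0$ in probability. If $\nu\to0$, the same holds without the omitted term, because $\|T_\perp^\circ\|_2\to0$. The pilot feature contributes $O(1/n)$ in expectation. Theorem 1(a) gives $L_n\to0$.

For the last claim, convolution with $N(0,\eta^2)$ preserves the moment assumptions and makes the Fisher information at most $1/\eta^2$. ∎

## 5 Proof of Theorem 6

### 5.1 The upper bound

Residualize, and add independent $N(0,\eta^2\mathrm{Id})$ noise to the test row, with $\eta=(p/n)^{1/4}$. Since $E|\bar W_a|^2\le4p/n$ and $\eta\to0$, Markov's inequality shows that this adjustment is faithful.

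Given all the $W_i$, the two laws of the test row are Gaussian, with means differing by $\bar W_1-\bar W_{-1}$. Hence
$$\bar L_n\le\sup_{\mathcal F_p}\frac{E|\bar W_1-\bar W_{-1}|}{2\eta}\le\frac{\sqrt{2p/n}}{\eta}\to0 .$$

### 5.2 The lower bound

We draw the noise law and the parameters at random, and exhibit a learner with high average accuracy. Let $a=A_0$ be a uniform sign.

*The noise law.* Draw $p^3$ independent vectors $\zeta_l\sim N(0,\mathrm{Id}/2)$. Let $W_i=C_i+\varepsilon_i$, where $C_i$ is uniform on the set of centers $\{\pm\zeta_l\}$ and $\varepsilon_i\sim N(0,\mathrm{Id}/2)$ is independent. This law has mean zero and Fisher information at most $2\,\mathrm{Id}$. The expected squared Frobenius distance between its covariance and $\mathrm{Id}$ is $p(p+1)/(4p^3)$. It therefore belongs to $\mathcal F_p$ with probability tending to one.

*The learner.* By Gaussian tail bounds and a union bound, the following hold uniformly with probability tending to one:
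$$|\zeta_l|^2=p/2+o(p),\qquad \zeta_l^T\zeta_{l'}=o(p)\quad(l\ne l'),\qquad \varepsilon_i^T\zeta_l=o(p).$$
On this event and the event defining faithfulness, every center $\zeta\ne\pm C_i$ satisfies
$$\tilde X_i^T(C_i-\zeta)\ge p/2-p/\sqrt5-o(p)>0 .$$
Likewise, $\tilde X_i^TC_i\ge p/2-p/\sqrt{10}-o(p)>0$. So the learner recovers every $C_i$ by choosing the center with the largest inner product with $\tilde X_i$. It then computes $\hat C=n^{-1}\sum_iA_iC_i$ and predicts $-\mathrm{sign}(\tilde X_0^T\hat C)$. Its accuracy is at least $P(a\,\tilde X_0^T\hat C<0)-o(1)$, where $\hat C$ is formed from the true centers.

*Two simplifications.* Each of the following changes this probability, and the probability of the faithfulness event, by $o(1)$.

First, the $n+1$ rows use distinct indices $l$ except with probability $O(n^2/p^3)$. We may therefore treat the $C_i$ as independent $N(0,\mathrm{Id}/2)$ vectors, so that the $W_i$ are standard Gaussian.

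Second, draw $\mu$ and $b$ independently from $N(0,\lambda_n\mathrm{Id})$. If $\lambda_n$ grows fast enough, the group means $\mu\pm b+\bar W_{\pm1}$ can be replaced, at a total variation cost of $o(1)$, by vectors independent of $a$ and of all the $C_i$ and $\varepsilon_i$.

*The accuracy.* The input of the adjustment is determined by $a$, the two group means, $R$, and the vector $B=W_0-\bar W_a$. Given $a$, the variables $(\hat C,B,R)$ are jointly Gaussian, $R$ is independent of $(\hat C,B)$, and
$$\mathrm{Cov}(\hat C)=\frac{\mathrm{Id}}{2n},\qquad \mathrm{Cov}(\hat C,B)=-\frac{a\,\mathrm{Id}}{2n},\qquad \mathrm{Cov}(B)=\Big(1+\frac2n\Big)\mathrm{Id}.$$
Condition on the input of the adjustment and on its internal randomness. Then $\tilde X_0$ is fixed, while $\hat C$ is Gaussian with mean $-aB/\{2(n+2)\}$ and covariance $\varsigma^2\mathrm{Id}$, where $0<\varsigma^2\le1/(2n)$. For $\tilde X_0\ne0$, the conditional probability of a correct prediction is
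$$\Phi\left(\frac{\tilde X_0^TB}{2(n+2)\,\varsigma\,|\tilde X_0|}\right).$$

With probability tending to one, $|B|^2=p+o(p)$ and $|\tilde X_0-B|^2\le p/5+o(p)$. On this event,
$$\tilde X_0^TB=\tfrac12\left(|\tilde X_0|^2+|B|^2-|\tilde X_0-B|^2\right)\ge|\tilde X_0|\sqrt{4p/5-o(p)} .$$
The argument of $\Phi$ is then at least $(1-o(1))\sqrt{2p/(5n)}$.

By averaging, some mixture in $\mathcal F_p$ and some $\mu,b$ give accuracy at least $\Phi(\sqrt{2\gamma/5})-o(1)$. No accuracy can exceed $(1+L_n)/2$, so the lower bound follows. ∎
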